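# What the Double Empirical Sliced Wasserstein Divergence Can Tell Apart

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian-smoothed sliced Wasserstein distance is a metric, but what is computed in practice is its double empirical version: a batch of $n$ points is projected, perturbed once, and sorted. We ask whether the expected value of this quadratic loss still identifies the data when $n$ is fixed. We prove that it separates all finitely supported distributions on $\mathbb R^d$ if and only if the noise level is positive, $d\ge2$ and $n\ge3$. Batches of three points thus suffice for data sets of any size, whereas no fixed batch size suffices without noise. The expected maximum of each slice is already enough. After a zero coordinate is appended to the data, every compactly supported target is the unique minimizer of the debiased loss. On the line, indistinguishable pairs exist, but never with algebraic parameters. The main tool is a continuation principle: an identity between expected slices at one noise level holds at every noise level.

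## 1 Introduction

Adding Gaussian noise to random projections allows one to compare distributions under a privacy constraint (Rakotomamonjy and Ralaivola, 2021). Alaya et al. (2024) proved that the resulting smoothed sliced divergences satisfy the identity of indiscernibles. They also observed that an implementation never handles the smoothed measures themselves. It draws $n$ points, projects them, and adds one noise variable to each. They called the result the *double empirical distribution* and studied its convergence as $n\to\infty$.

In training, however, the batch size stays fixed, and stochastic gradient descent minimizes the expected double empirical loss. This raises a question that the two results leave open: **does the identity of indiscernibles survive the double sampling?**

For the quadratic cost there is reason to doubt it. Up to an additive constant, the loss depends on the target only through $n$ expected order statistics per direction, while the data set may have far more than $n$ points.

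We show that the answer is nevertheless positive for finite data sets, and we determine exactly when. The noise is responsible for this. Expected order statistics of Gaussian variables are iterated integrals of Gaussian functions. Such integrals cannot cancel on the unit sphere unless they cancel on all of $\mathbb R^d$, and leaving the sphere amounts to changing the noise level. Once all noise levels are available, three points per batch recover every moment.

**Comparison with previous works.** The bias of minibatch Wasserstein losses was pointed out by Bellemare et al. (2017). Subtracting self-comparison terms, as we do, follows Salimans et al. (2018) and Fatras et al. (2021). For the unsmoothed quadratic loss on the line, arXiv:2612.10032 expresses the debiased loss through expected order statistics and exhibits distinct laws at which it vanishes. The classical positive results need an unbounded sequence of sample sizes: expected order statistics then determine a law on the line (Hoeffding, 1953), and expected convex hulls determine a law on $\mathbb R^d$ (Vitale, 1987). For finite Gaussian location mixtures in dimension at least two, we replace this sequence by the single size $n=3$. We know of no earlier identification result for this loss at a fixed batch size.

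Several tools are borrowed. Our differential formulas are Gaussian versions of Schläfli's formula, whose links with normal order statistics and with iterated integrals go back to Ruben (1954) and Aomoto (1977). Lemma 2 is a case of Liouville's theory of elementary integration. Lemma 3 adapts the standard independence argument for iterated integrals (see Deneufchâtel et al., 2011). The threshold $n=3$ parallels the recovery of a signal from its triple correlation (Yellott and Iverson, 1992). The result on the line relies on a theorem of Beukers (2006).

**Layout of the paper.** Section 2 defines the loss. Section 3 states its topological, statistical and noise-level properties. Section 4 gives two explicit examples, and Section 5 lists what remains open. All proofs are in the appendix.

## 2 Preliminaries

**Notation.** We write $\mathcal P_2(\mathbb R^d)$ for the probability measures with a finite second moment, and $\mathcal P_f(\mathbb R^d)$ for those with finite support. The uniform law on $\mathbb S^{d-1}$ is $u_d$. The standard normal density and distribution function are $\phi$ and $\Phi$. The letter $Z$ denotes a standard Gaussian vector, independent of everything else. The coordinates of $x\in\mathbb R^n$ in increasing order are $x_{(1)}\le\dots\le x_{(n)}$.

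**Double empirical divergence.** Fix a batch size $n\ge1$ and a noise level $\sigma\ge0$. For i.i.d. $X_1,\dots,X_n\sim\mu$ and a direction $u$, the double empirical distribution of Alaya et al. (2024) is
$$\hat{\hat\mu}_n=\frac1n\sum_{i=1}^n\delta_{u^\top X_i+\sigma Z_i}.$$

**Definition 1.** For $\mu,\nu\in\mathcal P_2(\mathbb R^d)$, the expected double empirical loss and its debiased version are
$$\mathcal L(\mu,\nu)=\int_{\mathbb S^{d-1}}\mathbf E\,\mathrm W_2^2(\hat{\hat\mu}_n,\hat{\hat\nu}_n)\,u_d(\mathrm du),$$
$$\Delta_{n,\sigma}(\mu,\nu)=\mathcal L(\mu,\nu)-\tfrac12\mathcal L(\mu,\mu)-\tfrac12\mathcal L(\nu,\nu).$$
The two noisy batches are independent, even when $\mu=\nu$.

**Expected slices.** For any $v\in\mathbb R^d$, let $m^\mu(v)\in\mathbb R^n$ be the expectation of the sorted vector $(v^\top X_i+\sigma Z_i)_{i\le n}$. It is continuous in $v$.

**Lemma 1.** One has
$$\Delta_{n,\sigma}(\mu,\nu)=\frac1n\int_{\mathbb S^{d-1}}\|m^\mu(u)-m^\nu(u)\|^2\,u_d(\mathrm du).$$
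Hence $\Delta_{n,\sigma}^{1/2}$ is a pseudometric. It vanishes at $(\mu,\nu)$ if and only if the functions $\mathcal L(\mu,\cdot)$ and $\mathcal L(\nu,\cdot)$ differ by a constant.

The question is therefore not an artifact of debiasing. Two targets at distance zero give the same optimization problem for the original loss.

**Remark 1.** The difficulty does not arise for $\mathrm W_p^p$ with $1\le p<2$. There the debiased loss is an average of energy distances between order statistics (Székely and Rizzo, 2013), so it sees their full laws. At $p=2$, the usual choice in practice, it sees only their means.

## 3 Theoretical properties

### 3.1 Topology

**Theorem 1.** The pseudometric $\Delta_{n,\sigma}^{1/2}$ is a metric on $\mathcal P_f(\mathbb R^d)$ if and only if
$$\sigma>0,\qquad d\ge2,\qquad n\ge3.$$
For no value of $(\sigma,d,n)$ is it a metric on all compactly supported measures.

The numbers of atoms, their locations and their weights are unrestricted. The failure for general measures has a simple remedy.

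**Theorem 2.** Let $\sigma>0$, $d\ge2$ and $n\ge3$. Suppose that $\mu$ has compact support contained in a hyperplane. Then $\mu$ is the only $\nu\in\mathcal P_2(\mathbb R^d)$ with $\Delta_{n,\sigma}(\mu,\nu)=0$. Moreover, $\Delta_{n,\sigma}^{1/2}$ metrizes weak convergence of probability measures on any compact subset of the hyperplane.

Any bounded data can be placed in a hyperplane by appending a zero coordinate. After this padding, the target is the unique minimizer of
$$\nu\mapsto\mathcal L(\mu,\nu)-\tfrac12\mathcal L(\nu,\nu),$$
already with batches of three points. The correction term does not access the private data.

On the line, Theorem 1 gives indistinguishable pairs. The next result shows that no such pair has rational parameters.

**Theorem 3.** Let $d=1$ and $n\ge3$. Suppose that $\sigma>0$ and the atoms and weights of $\mu,\nu\in\mathcal P_f(\mathbb R)$ are algebraic numbers. Then $\Delta_{n,\sigma}(\mu,\nu)=0$ only if $\mu=\nu$.

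### 3.2 Statistical properties

One need not know all $n$ expected order statistics. A single linear combination suffices.

**Theorem 4.** Let $\sigma>0$, $d\ge2$ and $n\ge3$. Let $w\in\mathbb R^n$ satisfy
$$\sum_kw_k\ne0,\qquad\sum_kw_k\,\mathbf EZ_{(k)}\ne0,\qquad\sum_kw_k\big(\mathbf EZ_{(k)}^2-1\big)\ne0.\tag{1}$$
If $\mu,\nu\in\mathcal P_f(\mathbb R^d)$ and $w^\top m^\mu(u)=w^\top m^\nu(u)$ on a set of directions of positive measure, then $\mu=\nu$. Condition (1) holds for the maximum, $w=(0,\dots,0,1)$.

Some condition on $w$ is needed, since the expected median vanishes for every measure that is symmetric about the origin.

The case of the maximum has a geometric meaning. The expectation of a random convex body is the body whose support function is the expected support function.

**Corollary 1.** Fix $d\ge2$ and $n\ge3$. The expected convex hull of $n$ independent points with law $\mu*\mathcal N(0,\sigma^2\mathbf I_d)$ determines the pair $(\mu,\sigma)\in\mathcal P_f(\mathbb R^d)\times(0,\infty)$.

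Finitely many directions are enough once the number of atoms is bounded.

**Corollary 2.** Let $\sigma>0$, $d\ge2$, $n\ge3$ and $L\ge2N(d+1)-1$. For almost every choice of $L$ directions, the Monte Carlo version of $\Delta_{n,\sigma}$ based on these directions separates all measures with at most $N$ atoms.

**Remark 2.** Batches may also be drawn without replacement from data sets of a common size $N\ge n$, including the full batch $N=n$. The sufficiency part of Theorem 1 and Theorems 3 and 4 remain true in that setting (Appendix A.9).

### 3.3 Noise-level dependencies

Call $F:\mathbb R^k\to\mathbb R$ *piecewise linear* if it is continuous and is linear on each of finitely many polyhedral cones that cover $\mathbb R^k$. Linear combinations of order statistics are examples. Theorems 1 and 4 rest on the following continuation principle.

**Proposition 1.** Let $d\ge2$, let $F$ be piecewise linear, and let $A:\mathbb R^d\to\mathbb R^k$ be linear. If
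$$H(v)=\mathbf E\,F(Av+Z)$$
vanishes on a subset of $\mathbb S^{d-1}$ of positive measure, then it vanishes on $\mathbb R^d$. Equivalently, $\mathbf E\,F(Au+\tau Z)=0$ for all $u\in\mathbb S^{d-1}$ and all $\tau\ge0$.

The proof shows that the partial derivatives of $H$ are iterated integrals of forms $e^{-\ell^2/2}\mathrm d\ell$ with $\ell$ linear. Such integrals remain linearly independent along a generic great circle, even when rational functions are allowed as coefficients. A vanishing tangential derivative then forces the whole gradient to vanish.

**Remark 3.** The statement fails for general noise. Take noise uniform on $[-1,1]^3$, $F(x)=|x_1|+|x_2|-3|x_3|$ and $Av=(v_1,v_2,0)$. Then $H(v)=(\|v\|^2-1)/2$ on the unit disc.

## 4 Examples

We illustrate the results by two exact computations with $n=3$. For a symmetric law on the line, the expected order statistics are $(-c,0,c)$. Here $c$ is three quarters of the mean absolute difference of two independent draws.

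**Noise separates two data sets.** Let $\mu$ and $\nu$ be uniform on $\{-8,8\}$ and $\{-9,0,9\}$, placed on a line through the origin of $\mathbb R^2$. Without noise, both have expected order statistics $(-6,0,6)$ along that line. Hence $\Delta_{3,0}(\mu,\nu)=0$. By Theorem 1, $\Delta_{3,\sigma}(\mu,\nu)>0$ for every $\sigma>0$.

**A transcendental coincidence.** Let $d=1$ and $\sigma=1$, and let $\mu$ and $\nu$ be uniform on $\{-1,1\}$ and $\{-a,0,a\}$. Put $\psi(s)=\mathbf E|s+\sqrt2Z_1|$. Then $\Delta_{3,1}(\mu,\nu)=0$ exactly when
$$\tfrac12\psi(0)+\tfrac12\psi(2)=\tfrac13\psi(0)+\tfrac49\psi(a)+\tfrac29\psi(2a).$$
The right side increases strictly from $\psi(0)$ to infinity, so there is a unique solution $a>0$. By Theorem 3 it is transcendental. By Theorem 1, the same two measures are separated once they are viewed in the plane.

## 5 Conclusion

The identity of indiscernibles survives the double sampling for finite data sets exactly when $\sigma>0$, $d\ge2$ and $n\ge3$. One extra coordinate extends it to all compactly supported targets.

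These results concern exact expectations. They give no estimation rate, and they do not conflict with privacy guarantees for finitely many releases. We have not determined whether a finitely supported target in no hyperplane is separated from all of $\mathcal P_2(\mathbb R^d)$. We also leave open the full-batch case on the line for non-algebraic data, where the dimension count used in Theorem 1 does not apply.

## Appendix A. Proofs and additional theoretical results

When $\sigma>0$, we rescale the measures and assume $\sigma=1$, unless stated otherwise.

### A.1 Proof of Lemma 1

Let $T$ and $T'$ be the two sorted noisy batches in direction $u$. Then $\mathrm W_2^2(\hat{\hat\mu}_n,\hat{\hat\nu}_n)=\|T-T'\|^2/n$. By independence,
$$\mathbf E\|T-T'\|^2=\|m^\mu(u)-m^\nu(u)\|^2+\operatorname{tr}\operatorname{Cov}T+\operatorname{tr}\operatorname{Cov}T'.$$
The traces cancel in $\Delta_{n,\sigma}$, which gives the formula.

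If $m^\mu=m^\nu$ on the sphere, the same identity shows that $\mathcal L(\mu,\cdot)-\mathcal L(\nu,\cdot)$ is constant. Conversely, if this difference is constant, evaluating it at $\mu$ and at $\nu$ gives $\Delta_{n,\sigma}(\mu,\nu)=0$. ∎

### A.2 Independence of iterated Gaussian integrals

An *alphabet* $\mathcal A$ is a finite set of nonzero linear forms on $\mathbb R^d$, no two of which agree up to sign. The form $e^{-\ell^2/2}\mathrm d\ell$ is odd in $\ell$, so any finite list of such forms can be expressed over an alphabet.

Set $\mathcal E_{-1}=\{0\}$. For $k\ge0$, let $\mathcal E_k$ consist of the real-analytic functions $g$ on $\mathbb R^d$ such that
$$\mathrm dg=\sum_{\ell\in\mathcal A}g_\ell\,e^{-\ell^2/2}\,\mathrm d\ell\qquad\text{for some }g_\ell\in\mathcal E_{k-1}.\tag{2}$$
These are increasing finite-dimensional real vector spaces, with $\mathcal E_0=\mathbb R$. Let $\mathcal E$ be their union.

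Let $c:\mathbb R\to\mathbb R^d$ have rational functions as coordinates, and put $q_\ell=-(\ell\circ c)^2/2$. Call $c$ *admissible* if the $q_\ell$ and their pairwise differences are nonconstant.

Let $R$ be the ring of finite sums $\sum_qf_qe^q$, where $f_q\in\mathbb R(t)$ and $q$ is an integer combination of the $q_\ell$. Let $K$ be its field of fractions. Both are stable under differentiation, and both contain
$$\omega_\ell=(\ell\circ c)'\,e^{q_\ell}.$$
We use the standard fact that exponentials of rational functions that are distinct modulo constants are linearly independent over $\mathbb R(t)$.

**Lemma 2.** Let $c$ be admissible. If $b\in K$ and $b'=\sum_\ell\gamma_\ell\omega_\ell$ with real $\gamma_\ell$, then every $\gamma_\ell$ is zero.

*Proof.* We first show that $b\in R$. The set $I=\{a\in R:ab\in R\}$ is a nonzero ideal. It is stable under differentiation, because $a'b=(ab)'-ab'$. Choose a nonzero $a\in I$ with the fewest terms $f_qe^q$. Each term is a unit of $R$, so we may assume that one term equals $1$. Then $a'$ has fewer terms, hence $a'=0$. Thus $I$ contains a nonzero constant, and $b\in R$.

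Fix $\ell$ and write $y=\ell\circ c$. Comparing the terms whose exponent equals $q_\ell$ modulo constants gives a rational function $f$ with
$$\mathrm df=(\gamma_\ell+yf)\,\mathrm dy.$$
We compare poles on the Riemann sphere.

- At a point where $y$ is finite, a pole of $f$ of order $k\ge1$ gives a pole of order $k+1$ on the left and at most $k$ on the right.
- At a pole of $y$ of order $j\ge1$, suppose that $f$ does not vanish, and let $k\ge0$ be its pole order. The right side has a pole of order $k+2j+1$, and the left side of order at most $k+1$.

Both cases are impossible. So $f$ has no poles and vanishes at the poles of $y$. Since $y$ is nonconstant, $f=0$ and then $\gamma_\ell=0$. ∎

**Lemma 3.** Let $c$ be admissible. If functions $g_j\in\mathcal E$ are linearly independent over $\mathbb R$, then the $g_j\circ c$ are linearly independent over $K$. Consequently, if $\kappa_j\in K$ are linearly independent over $\mathbb R$ and $g_j\in\mathcal E$ are arbitrary, then
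$$\sum_j\kappa_j\,(g_j\circ c)=0\quad\Longrightarrow\quad g_j=0\text{ on }\mathbb R^d\text{ for all }j.\tag{3}$$

*Proof.* Write $K\mathcal E_k$ for the $K$-span of $\{g\circ c:g\in\mathcal E_k\}$. This space is stable under differentiation, and $(g\circ c)'\in K\mathcal E_{k-1}$ for $g\in\mathcal E_k$. The first assertion is clear in $\mathcal E_0$. Assume that it holds in $\mathcal E_k$.

*Step 1: if $g\in\mathcal E_{k+1}$ and $g\circ c\in K\mathcal E_k$, then $g\in\mathcal E_k$.* Let $(f_i)$ be a basis of $\mathcal E_k$ modulo $\mathcal E_{k-1}$. With $g_\ell$ as in (2), write
$$g\circ c\equiv\sum_ib_i\,(f_i\circ c)\pmod{K\mathcal E_{k-1}},\qquad g_\ell\equiv\sum_i\gamma_{\ell i}f_i\pmod{\mathcal E_{k-1}},$$
where $b_i\in K$ and $\gamma_{\ell i}\in\mathbb R$. Differentiating the first relation gives
$$\sum_i\Big(b_i'-\sum_\ell\gamma_{\ell i}\omega_\ell\Big)(f_i\circ c)\in K\mathcal E_{k-1}.$$
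Each bracket vanishes by the induction hypothesis. Lemma 2 gives $\gamma_{\ell i}=0$. Hence every $g_\ell$ lies in $\mathcal E_{k-1}$, and $g\in\mathcal E_k$.

*Step 2.* Let $(g_j)$ be a basis of $\mathcal E_{k+1}$ modulo $\mathcal E_k$. Suppose that $\sum_j\kappa_j(g_j\circ c)\in K\mathcal E_k$ with $\kappa_j\in K$ not all zero. Take such a relation with the fewest nonzero coefficients, one of them equal to $1$. Differentiating gives the shorter relation $\sum_j\kappa_j'(g_j\circ c)\in K\mathcal E_k$. So all $\kappa_j$ are constants, and $g=\sum_j\kappa_jg_j$ contradicts Step 1.

This completes the induction. To obtain (3), expand the $g_j$ in a common real basis. ∎

We now specialize to $d=1$ and $c(t)=t$. An alphabet is then a finite set of positive numbers, and $c$ is admissible. For real $b_1,\dots,b_k$, define the *words*
$$[\,]=1,\qquad[b_1,\dots,b_k](\lambda)=\int_0^\lambda b_1e^{-b_1^2s^2/2}\,[b_2,\dots,b_k](s)\,\mathrm ds.$$
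A word is odd in each letter.

**Lemma 4.** Distinct words over an alphabet of positive numbers are linearly independent over $K$.

*Proof.* Words belong to $\mathcal E$, so by Lemma 3 it suffices to prove independence over $\mathbb R$. Consider a real linear relation. Evaluating it at $0$ removes the empty word. Differentiating it gives $\sum_b\omega_bg_b=0$, where $g_b$ collects the words that start with $b$, with this first letter deleted. By (3), each $g_b$ is zero. Induction on the maximal length finishes the proof. ∎

We also need the Taylor series of a word $\mathbf b=(b_1,\mathbf b')$ of length $k\ge1$. By induction, $[\mathbf b](\lambda)=\lambda^kf_{\mathbf b}(\lambda^2)$, where $f_\emptyset=1$ and
$$2zf_{\mathbf b}'(z)+kf_{\mathbf b}(z)=b_1e^{-b_1^2z/2}f_{\mathbf b'}(z).\tag{4}$$
The coefficient of $z^j$ in $f_{\mathbf b}$ is that of the right side divided by $2j+k$. In particular, if $\mathbf b$ is nonempty and has positive letters, all Taylor coefficients of $f_{\mathbf b}(-z)$ are strictly positive.

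### A.3 Proof of Proposition 1: continuation from the sphere

The function $H$ is real-analytic and the sphere is connected, so $H$ vanishes on the whole sphere.

*Step 1: the derivatives of $H$ lie in $\mathcal E$.* Let $C\subset\mathbb R^k$ be a polyhedral cone with nonempty interior. The divergence theorem gives
$$\nabla_x\mathbf P(x+Z\in C)=\sum_{C'}\theta_{C'}\,\phi(\theta_{C'}^\top x)\,\mathbf P\big(\pi_{C'}(x+Z)\in C'\big).$$
Here $C'$ ranges over the facets, $\theta_{C'}$ is the inner unit normal, and $\pi_{C'}$ is the orthogonal projection onto the span of $C'$. Each probability on the right is of the same type in dimension $k-1$. By induction, $v\mapsto\mathbf P(Av+Z\in C)$ belongs to $\mathcal E_k$ for a suitable alphabet.

The function $F$ is Lipschitz, and $\nabla F$ is constant on the cells of a finite subdivision into such cones. Hence there is one alphabet $\mathcal A$ for which all directional derivatives of $H$ lie in $\mathcal E$.

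*Step 2: restriction to a great circle.* Choose a unit vector $e$ such that the numbers $\ell(e)^2$, $\ell\in\mathcal A$, are nonzero and distinct. This excludes only finitely many hyperplanes. Take a unit vector $e'\perp e$ and set
$$c(t)=\frac{(1-t^2)\,e+2t\,e'}{1+t^2}\in\mathbb S^{d-1}.$$
Every linear form vanishes somewhere on this curve. For distinct $\ell,\tilde\ell\in\mathcal A$, the functions $\ell^2$ and $(\ell-\tilde\ell)(\ell+\tilde\ell)$ therefore vanish somewhere on it, but not at $c(0)=e$. So $c$ is admissible.

Differentiating $H\circ c=0$ gives
$$-2t\,(\partial_eH)\circ c+(1-t^2)\,(\partial_{e'}H)\circ c=0.$$
By (3), $\partial_eH=0$ on $\mathbb R^d$. The permitted vectors $e$ span $\mathbb R^d$, so $H$ is constant, and therefore zero.

Finally, $\mathbf EF(Au+\tau Z)=\tau H(u/\tau)$ for $\tau>0$, and the case $\tau=0$ follows by continuity. ∎

The functions $H$ in Proposition 1 form a vector space, as one sees by using independent blocks of noise. This space contains $v\mapsto w^\top m^\mu(v)$ for every $\mu\in\mathcal P_f(\mathbb R^d)$, every $w\in\mathbb R^n$ and every positive noise level.

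### A.4 An expansion of expected order statistics

Fix $w\in\mathbb R^n$ and put
$$h_w(x)=\mathbf E\sum_kw_k\,(x+Z)_{(k)},\qquad x\in\mathbb R^n.$$
Let $B_1,\dots,B_n$ be independent Bernoulli variables with parameters $s_1,\dots,s_n$. Define the symmetric multi-affine polynomial
$$P(s)=\mathbf E\big[w_1+\dots+w_{B_1+\dots+B_n}\big].$$
For a set $S\subset\{1,\dots,n\}$ of size $r\ge1$, the mixed derivative $\partial_SP$ depends only on $(s_j)_{j\notin S}$. If $D$ denotes the forward difference of sequences, then
$$\partial_SP=\mathbf E\big[(D^{r-1}w)_{1+\sum_{j\notin S}B_j}\big].\tag{5}$$

Let $\bar x_S$ be the mean of $(x_i)_{i\in S}$, and define
$$J_S(x)=\sqrt r\int\phi(t)^r\,\partial_SP\Big(\big(\Phi(t+\bar x_S-x_j)\big)_{j\notin S}\Big)\,\mathrm dt,\qquad\ell_{S,j}(x)=\sqrt{\tfrac r{r+1}}\,(\bar x_S-x_j).$$
By symmetry, $J_S(0)$ depends only on $r$. We denote it by $a_r(w)$.

**Lemma 5.** The map $w\mapsto(a_1(w),\dots,a_n(w))$ is a linear bijection of $\mathbb R^n$. Moreover,
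$$\partial_ih_w=J_{\{i\}},\qquad\mathrm dJ_S=\sum_{j\notin S}J_{S\cup\{j\}}\,e^{-\ell_{S,j}^2/2}\,\mathrm d\ell_{S,j},\tag{6}$$
$$h_w(x)=\sum_ix_iJ_{\{i\}}(x)+\frac1{\sqrt2}\sum_{i\ne j}e^{-(x_i-x_j)^2/4}J_{\{i,j\}}(x).\tag{7}$$

*Proof.* For $w\ne0$, take the largest $r\le n$ with $D^{r-1}w\ne0$. This sequence is a nonzero constant, so $a_r(w)\ne0$ by (5). The linear map is thus injective, hence bijective.

Let $\rho_i$ be the rank of $x_i+Z_i$. Then $\partial_ih_w=\mathbf Ew_{\rho_i}$, and conditioning on $Z_i=t$ shows that this equals $J_{\{i\}}$.

Next put $\delta=\bar x_S-x_j$. Completing the square gives
$$\phi(t)^r\phi(t+\delta)=e^{-\ell_{S,j}^2/2}\,\phi\Big(t+\frac\delta{r+1}\Big)^{r+1},\qquad\bar x_{S\cup\{j\}}=\bar x_S-\frac\delta{r+1}.$$
Differentiate $J_S$ under the integral and shift $t$ by $\delta/(r+1)$ in the $j$-th term. This proves (6).

Finally, $h_w=\sum_i\mathbf E[(x_i+Z_i)w_{\rho_i}]$. Integration by parts in $t$, followed by the same shift with $r=1$, gives
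$$\mathbf E[Z_iw_{\rho_i}]=2^{-1/2}\sum_{j\ne i}e^{-(x_i-x_j)^2/4}J_{\{i,j\}}.$$
This proves (7). ∎

Integrating (6) along a ray yields
$$J_S(\lambda x)=a_{|S|}(w)+\sum_{j\notin S}\int_0^\lambda\ell_{S,j}(x)\,e^{-\ell_{S,j}(x)^2s^2/2}\,J_{S\cup\{j\}}(sx)\,\mathrm ds.\tag{8}$$
Iterating this identity expresses $J_S(\lambda x)$ as a finite sum of words with coefficients $a_r(w)$.

Let $\alpha$ be a compactly supported law on $\mathbb R$, and let $\xi_1,\dots,\xi_n$ be i.i.d. with law $\alpha$. Define
$$b_s=\sqrt{\tfrac s{s+1}}\Big(\frac{\xi_1+\dots+\xi_s}s-\xi_{s+1}\Big),\qquad M_r^\alpha(\lambda)=\mathbf E\big(\xi_1\,[b_1,\dots,b_{r-1}](\lambda)\big).$$
By (6), (8) and exchangeability,
$$\frac{\mathrm d}{\mathrm d\lambda}\,w^\top m^\alpha(\lambda)=\sum_{r=1}^n\frac{n!}{(n-r)!}\,a_r(w)\,M_r^\alpha(\lambda).\tag{9}$$
By Lemma 5, there are vectors $w^{(r)}$ with $a_s(w^{(r)})=\mathbf 1_{s=r}$. Each of them isolates one term of (9).

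**Lemma 6.** The functions $M_1^\alpha,M_2^\alpha,M_3^\alpha$ on a neighborhood of $0$ determine $\alpha$ among compactly supported laws.

*Proof.* The constant $M_1^\alpha$ is the mean. Let $k\ge2$, and take $r=2$ if $k$ is even and $r=3$ if $k$ is odd. The coefficient of $\lambda^{k-1}$ in $M_r^\alpha$ is $\mathbf E[\xi_1Q(\xi_1,\dots,\xi_r)]$, where $Q$ is a fixed homogeneous polynomial of degree $k-1$. By independence, this coefficient equals
$$Q(1,0,\dots,0)\,\mathbf E\xi_1^k+\text{a polynomial in the moments of order less than }k.$$
The number $Q(1,0,\dots,0)$ is the coefficient of $\lambda^{k-1}$ in $[1/\sqrt2]$ if $r=2$, and in $[1/\sqrt2,1/\sqrt6]$ if $r=3$. It is nonzero by the observation after (4). All moments are thus determined by induction, and they determine a compactly supported law. ∎

### A.5 Proof of Theorem 1: when $\Delta_{n,\sigma}^{1/2}$ is a metric

*Sufficiency.* Suppose that $\Delta_{n,\sigma}(\mu,\nu)=0$. By Lemma 1, $m^\mu=m^\nu$ on the sphere. By Proposition 1, the equality holds on $\mathbb R^d$.

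Fix $u$, and let $\alpha,\beta$ be the projections of $\mu,\nu$ along $u$. Then $m^\alpha(\lambda)=m^\mu(\lambda u)=m^\nu(\lambda u)=m^\beta(\lambda)$ for all $\lambda$. Applying (9) to $w^{(1)},w^{(2)},w^{(3)}$ and then Lemma 6 gives $\alpha=\beta$. The Cramér–Wold theorem gives $\mu=\nu$.

*Necessity of $n\ge3$.* For $n\le2$, the vector $m^\mu(u)$ depends only on the mean of $\mu$ and on the law of $X_1-X_2$. A centered, asymmetric $\mu\in\mathcal P_f(\mathbb R^d)$ shares both with its image under $x\mapsto-x$.

*The remaining negative statements.* Fix a unit vector $e$. If $d=1$ or $\sigma=0$, consider the measures carried by $n+2$ fixed points of $\mathbb Re$. For the last assertion of the theorem, consider instead the mixtures of the uniform laws on $n+2$ fixed spheres centered at the origin.

In each case, the single vector $m^\mu(e)\in\mathbb R^n$ determines $m^\mu$ on the sphere. This follows from reflection if $d=1$, from scaling and reflection if $\sigma=0$, and from rotation invariance in the last case. This vector depends continuously on the weights, which range over a simplex of dimension $n+1$. By invariance of domain, the dependence is not injective. ∎

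### A.6 Proof of Theorem 2: targets in a hyperplane

After a common translation, the hyperplane is $e^\perp$ for a unit vector $e$. Suppose that $\Delta_{n,\sigma}(\mu,\nu)=0$, so that $m^\mu=m^\nu$ on the sphere. Let $X,X'\sim\mu$ and $Y,Y'\sim\nu$ be independent.

For $T\in\mathbb R^n$, both $\sum_iT_i$ and $\sum_{i<j}|T_i-T_j|$ are linear in the order statistics. Hence $\mathbf EX=\mathbf EY$ and, with $\psi$ as in Section 4,
$$\mathbf E\psi\big(u^\top(X-X')\big)=\mathbf E\psi\big(u^\top(Y-Y')\big),\qquad u\in\mathbb S^{d-1}.\tag{10}$$
The function $\psi$ has a unique minimum at $0$. Taking $u=e$ shows that $e^\top Y$ is constant, and equality of the means shows that it is zero. So $\nu$ is also carried by $e^\perp$.

Fix a unit vector $v\in e^\perp$, and use the directions $u=\lambda v+\sqrt{1-\lambda^2}\,e$ with $|\lambda|<1$. They give $m^\mu(\lambda v)=m^\nu(\lambda v)$. Since $\psi''(s)=\pi^{-1/2}e^{-s^2/4}$, differentiating (10) twice in $\lambda$ shows that
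$$\mathbf E\big[V^2e^{-\lambda^2V^2/4}\big]$$
is the same for $V=v^\top(X-X')$ and for $V=v^\top(Y-Y')$. By uniqueness of Laplace transforms, $v^\top(Y-Y')$ is bounded, and therefore so is $v^\top Y$.

Now (9), applied to $w^{(1)},w^{(2)},w^{(3)}$, and Lemma 6 show that $v^\top X$ and $v^\top Y$ have the same law. The Cramér–Wold theorem in $e^\perp$ gives $\mu=\nu$.

On the probability measures carried by a compact subset of $e^\perp$, the function $\Delta_{n,\sigma}^{1/2}$ is thus a weakly continuous metric. This set is weakly compact, so the two topologies coincide. ∎

### A.7 Proof of Theorem 3: algebraic data on the line

An *E-function* is a series $\sum_jc_jz^j/j!$ with algebraic coefficients that satisfies a nonzero linear differential equation over $\overline{\mathbb Q}(z)$. In addition, the conjugates of $c_j$ and a common denominator of $c_0,\dots,c_j$ must grow at most exponentially. E-functions form a ring. We use the following result.

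> **Theorem** (Beukers, 2006, Corollary 1.4). Let $f=(f_1,\dots,f_s)$ be a vector of E-functions satisfying $f'=Af$, where $A$ has entries in $\overline{\mathbb Q}(z)$. Suppose that the $f_i$ are linearly independent over $\overline{\mathbb Q}(z)$. Then their values at any nonzero algebraic point that is not a pole of $A$ are linearly independent over $\overline{\mathbb Q}$.

*Step 1.* Consider the pairs $(q,\mathbf b)$, where $q\ge0$ is algebraic and $\mathbf b$ is a word with positive algebraic letters. We claim that the numbers $e^{-q}[\mathbf b](1)$ are linearly independent over $\overline{\mathbb Q}$.

Put $F_{q,\mathbf b}(z)=e^{-qz}f_{\mathbf b}(z)$. For the empty word, $F_{q,\emptyset}'=-qF_{q,\emptyset}$. For $\mathbf b=(b_1,\mathbf b')$ of length $k$, equation (4) gives
$$F_{q,\mathbf b}'=-\Big(q+\frac k{2z}\Big)F_{q,\mathbf b}+\frac{b_1}{2z}\,F_{q+b_1^2/2,\,\mathbf b'}.$$
Any finite family of these functions is therefore contained in a finite family that solves a system whose only possible pole is $0$.

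They are E-functions, by induction on $k$. Indeed, (4) obtains $f_{\mathbf b}$ from a product of E-functions by dividing the $j$-th coefficient by $2j+k$, and $\operatorname{lcm}(1,\dots,2j+k)$ grows at most exponentially in $j$.

They are also linearly independent over $\mathbb C(z)$. Given a relation, clear denominators, take real and imaginary parts, and substitute $z=\lambda^2$. Use an alphabet that contains all the letters and the numbers $\sqrt{2q}$ with $q>0$. Lemma 4 separates the words, and the independence of the $e^{-q\lambda^2}$ over $\mathbb R(\lambda)$ then separates the values of $q$.

Beukers' theorem at $z=1$ proves the claim.

*Step 2.* Rescaling to $\sigma=1$ keeps the atoms algebraic. Suppose that $\Delta_{n,1}(\mu,\nu)=0$. Fix $r\le3$ and set
$$H(\lambda)=(w^{(r)})^\top\big(m^\mu(\lambda)-m^\nu(\lambda)\big).$$
Then $H(0)=H(1)=0$. By (6) and (7),
$$H(\lambda)=\lambda H'(\lambda)+g_0(\lambda)+\sum_{q>0}e^{-q\lambda^2}g_q(\lambda),$$
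where the sum is over finitely many distinct algebraic $q$. The numbers $a_s(w^{(r)})$ are $0$ or $1$. By (8), the functions $H'$, $g_0$ and $g_q$ are therefore combinations, with algebraic coefficients, of words with positive algebraic letters.

Evaluate at $\lambda=1$. Step 1 shows that $H'+g_0$ and all the $g_q$ with $q>0$ vanish identically. Hence $H=(\lambda-1)H'$, and $H(0)=0$ forces $H=0$ near $0$. By (9), $M_r^\mu=M_r^\nu$ near $0$ for $r=1,2,3$. Lemma 6 gives $\mu=\nu$. ∎

### A.8 Proofs of Theorem 4 and of its corollaries

*Theorem 4.* For $|S|=r$, let $p_r(t)=\partial_SP(\Phi(t),\dots,\Phi(t))$. Then $p_r'=(n-r)\phi\,p_{r+1}$ for $r<n$, and
$$\sum_kw_k\,\mathbf Ef(Z_{(k)})=n\int f\phi\,p_1.$$
Take $f=1$, $f=t$ and $f=t^2-1$, and integrate by parts. The three sums in (1) become
$$n\,a_1(w),\qquad\frac{n(n-1)}{\sqrt2}\,a_2(w),\qquad\frac{n(n-1)(n-2)}{2\sqrt3}\,a_3(w).$$
So (1) says that $a_1(w),a_2(w),a_3(w)$ are nonzero. For the maximum, $P=s_1\cdots s_n$ and $a_r(w)=\sqrt r\int\phi^r\Phi^{n-r}>0$.

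By Proposition 1, $w^\top m^\mu=w^\top m^\nu$ on $\mathbb R^d$. Let $\alpha,\beta$ be the projections along any direction. By (9),
$$\sum_r\frac{n!}{(n-r)!}\,a_r(w)\,\big(M_r^\alpha-M_r^\beta\big)=0.$$
Since $\alpha$ and $\beta$ have finite support, the $r$-th term is a finite combination of words of length $r-1$. By Lemma 4, each term vanishes separately. Hence $M_r^\alpha=M_r^\beta$ for $r\le3$. Lemma 6 and the Cramér–Wold theorem give $\mu=\nu$. ∎

*Corollary 1.* At a unit vector $u$, the support function of the expected hull is $\mathbf E\max_i(u^\top X_i+\sigma Z_i)$. If $(\mu,\sigma)$ and $(\nu,\tau)$ give the same body, then
$$v\mapsto\mathbf E\max_i(v^\top X_i+\sigma Z_i)-\mathbf E\max_i(v^\top Y_i+\tau Z_i)$$
vanishes on the sphere. By Proposition 1 it also vanishes at $v=0$, where it equals $(\sigma-\tau)\mathbf EZ_{(n)}$. Thus $\sigma=\tau$, and Theorem 4 gives $\mu=\nu$. ∎

*Corollary 2.* We use the following theorem of Sontag (2002). Let $g:\Theta\times\Lambda\to\mathbb R$ be real-analytic, where $\Theta$ is an analytic manifold of dimension $r$ and $\Lambda$ is a connected analytic manifold. Then, for almost every $(2r+1)$-tuple in $\Lambda$, any two functions $g(\theta,\cdot)$ and $g(\theta',\cdot)$ that agree on the tuple agree everywhere.

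Take $\Lambda=\mathbb S^{d-1}$. Let $\Theta$ parametrize $N$ locations, possibly repeated, with positive weights summing to one, so that $r=N(d+1)-1$. Let $g$ be the expected maximum of the slice. If the Monte Carlo loss vanishes, the expected maxima agree in the $L$ directions, hence in all directions. Theorem 4 concludes. ∎

### A.9 Proof of Remark 2: sampling without replacement

The function $w^\top m^\mu$ is again a finite average of functions $h_w$, with rational weights. Formula (9) uses only exchangeability. It remains to check that Lemma 6 applies.

Write $M_r$, for $r\le3$, as an average over indices $(i_1,\dots,i_r)$ in the data set. The terms with $i_1=i_2$ vanish, because $b_1=0$. For $i_1\ne i_2$, the terms with $i_3=i_1$ and $i_3=i_2$ cancel, because their letters $b_2$ are opposite. The sum over distinct indices thus equals the sum over all indices. Hence $M_r$ is its i.i.d. counterpart multiplied by $N^r(N-r)!/N!$, and Lemma 6 applies unchanged. ∎
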